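# Linear Projection Is Nearly Optimal for One-Round Private Aggregation under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated recommenders shorten their uploads by projecting each gradient linearly before secure aggregation (SecAgg). Sparse and low-rank gradients have far shorter nonlinear descriptions, which suggests that a nonlinear encoder should do much better. We show that in one round it cannot.

We consider every protocol in which each of $n$ users sends one $b$-bit message, computed by an arbitrary encoder from arbitrary correlated randomness. We assume information-theoretic, user-level $(\epsilon,\delta)$-differential privacy, with fixed $\epsilon$ and $\delta\le1/16$, against a server colluding with any set of fewer than $n/3$ users. For i.i.d. gradients from any finitely supported distribution with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the mean squared error of the sum is at least $\frac n{12}\sum_{l>p}\lambda_l$, where $p=O(b)$. Principal component projection with SecAgg attains this bound up to a constant factor, an $O(\log n)$ factor in upload, and an additive term independent of $n$.

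For counting one item per user in a large catalogue, we obtain the optimal squared error per item, $\tilde\Theta(n/b)$, for uploads between $O(\log(1/\delta)\log n)$ and $n$ bits. Without collusion we prove the weaker bound $\Omega(n/b^2)$. This still forces nearly the error of local differential privacy on protocols with polylogarithmic uploads.

## 1. Introduction

In federated matrix factorization (MF), each user sends the server a gradient for the item embedding matrix. With $m$ items and $k$ latent factors, the gradient has $mk$ entries. SecAgg (Bonawitz et al., 2017), together with a small amount of noise from each user, provides differential privacy (DP) without a trusted server. However, the upload grows with the catalogue.

The usual remedy is linear dimension reduction. The DPMF-RP framework (Anonymous, n.d.) applies a sparse random projection before SecAgg, and its projection error is proportional to the compression ratio. Its authors ask whether nonlinear dimension reduction would give better utility. In a similar vein, Kairouz et al. (2021, §4.4.4) ask whether distributed DP can preserve the sparsity of updates.

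There is reason to expect a positive answer. An MF gradient has rank one, and with explicit feedback it is supported on the few items that the user rated. Without privacy, its description length is logarithmic in $m$. Nor must a protocol compute one secure sum. It may compute many sums over overlapping groups, decode them jointly, or use masks with no additive structure. The server then receives $nb$ bits, which can be enough to hold the entire dataset. This raises the question: *can some nonlinear encoder, with some form of masking, substantially outperform linear projection?*

We answer it negatively for one-round protocols with user-level, information-theoretic DP, at the collusion threshold used by DPMF-RP: any coalition of fewer than a third of the participants. Our contributions, for fixed $\epsilon$ and $\delta\le1/16$, are as follows.

- **A linearization theorem.** For every such protocol and every finitely supported distribution of i.i.d. user data, there is a linear space of $O(b)$ statistics with the following property. Up to a constant factor, the protocol estimates no sum better than linear decoding from the sums of these statistics (Theorem 4.1).
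- **Optimal gradient compression.** Principal component projection is nearly optimal for each such distribution separately (Theorem 5.1). For unbiased estimation of isotropic gradients with small $\delta$, an error proportional to the compression ratio is unavoidable (Theorem 5.2).
- **The cost of sparse data.** For item counts with one item per user, we determine the trade-off between upload and error up to a factor $\log n$ (Theorem 5.4). When $\delta\le b/m$, learning even a rank-one model in one adaptive pass needs $\Omega(m^2/(sb))$ users with $s$ ratings each (Theorem 5.5).
- **Bounds without collusion.** If privacy is required against the server alone, the error still grows linearly in $n$ unless the covariance has rank $O(b)$ (Theorem 5.3). This bound loses a factor of order at least $b$, and we do not know whether it is tight.

## 2. Literature Review

**Communication cost of SecAgg.** Chen et al. (2022) characterize the upload needed for central accuracy in mean estimation with a single secure sum. Their lower bound uses the fact that the server then sees only $b$ bits in total. Chen et al. (2023) treat frequency estimation under the requirement that the uploads reveal nothing beyond the overall histogram. Gascón et al. (2023) consider a prescribed number of disjoint groups, each revealing one sum, without DP. All three arguments start from a restriction on what the server observes. We place no such restriction and derive the bottleneck from privacy.

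**Correlated randomness.** With independent local randomizers, private counting has squared error $\Omega(n)$ (Chan et al., 2012). Correlated noise removes this barrier (Vithana et al., 2024; Pathegama et al., 2026). Our model is that of private simultaneous messages (Feige et al., 1994) and non-interactive multiparty computation (Beimel et al., 2014), with DP as the only security requirement. Stronger resources can exploit sparsity. A trusted shuffler gives histograms with polylogarithmic error and communication (Ghazi et al., 2021). Two non-colluding servers with computational assumptions support sparse aggregation (Asi et al., 2025).

**Optimality of linear sketches.** In streaming, linear sketches are optimal under suitable conditions when updates include deletions or modular wrap-around (Li et al., 2014; Hosseini et al., 2019). Our conclusion is analogous, with privacy as the condition that forces linearity.

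**Techniques.** Evaluating a decoder on alternative inputs of colluding parties is the residual-function attack (Halevi et al., 2011; Beimel et al., 2014). Trace bounds on information operators are standard when users' messages are independent given public randomness (Acharya et al., 2020; Barnes et al., 2020). We also use the Dirichlet-form duality of Kipnis and Varadhan (1986), and the idea of summing what a small memory retains about past stream elements (see Braverman et al., 2020). The new step turns one user's masked encoder into a streaming algorithm, which yields a trace bound despite arbitrary correlation between users. Our upper bounds use known ingredients and serve to show tightness.

## 3. Preliminaries

### 3.1. Gradient Aggregation

User $i$ holds data $x_i$ in a finite set $\mathcal X$. None of our general bounds depends on $|\mathcal X|$. A public map $g:\mathcal X\to\mathbb R^d$ gives the gradient, and the server wants $G=\sum_i g(x_i)$. In MF, $d=mk$.

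Unless stated otherwise, the data $X_1,\dots,X_n$ are i.i.d. from a distribution $\mu$, and we restrict $\mathcal X$ to its support. The protocol may depend on $\mu$. Let $\bar g=\mathbb E g(X_1)$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance of $g(X_1)$. Put
$$\tau_p=\sum_{l>p}\lambda_l,\qquad \Delta=\max_x\|g(x)-\bar g\|_2 .$$

Let $\mathcal H$ be the space of functions $a:\mathcal X\to\mathbb R$ with $\mathbb E_\mu a=0$, with inner product $\langle a,a'\rangle=\mathbb E_\mu[aa']$. We call its elements *statistics* and write $S_a=\sum_i a(X_i)$.

### 3.2. One-Round Protocols

**Definition 3.1.** A *$b$-bit protocol*, with $b\ge1$, is a random tuple $(C,F_1,\dots,F_n)$, called the *setup*, that is independent of the data. Here $C$ is a public string of any length, and $F_i:\mathcal X\to\{0,1\}^b$ is user $i$'s encoder. User $i$ sends $W_i=F_i(x_i)$. An *estimator* is a function of the server's observation $Y=(C,W_1,\dots,W_n)$.

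The joint law of the setup is arbitrary, and creating it is free. Masks, keys and private coins are part of $F_i$. The server's coins are part of $C$.

Any collection of parallel ideal secure sums, over arbitrary overlapping groups, fits this definition: give each group uniform masks that add to zero.

### 3.3. Differential Privacy

**Definition 3.2.** Let $0\le t\le n-1$. A protocol is *$(\epsilon,\delta,t)$-private* if, for every fixed coalition $K$ with $|K|\le t$, the view $\mathsf V_K=(Y,(F_j)_{j\in K})$ satisfies
$$\Pr[\mathsf V_K(x)\in A]\le e^\epsilon\Pr[\mathsf V_K(x')\in A]+\delta$$
for all events $A$ and all datasets $x,x'$ that differ only in the data of one user outside $K$.

The case $t=0$ is privacy against the server alone. The threshold used by DPMF-RP is $t^*=\lceil n/3\rceil-1$.

### 3.4. Secure Aggregation with Distributed Noise

Our upper bounds use the distributed discrete Laplace mechanism (Goryczka & Xiong, 2015; Balle et al., 2020). Let $\mathrm{NB}(\nu,\sigma)$ be the law on nonnegative integers $j$ with mass proportional to $\Gamma(j+\nu)e^{-j/\sigma}/j!$.

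**Algorithm 1** Noisy secure sum for a group of $h$ users

**Input:** an encoder $z:\mathcal X\to\mathbb Z^r$ with $\|z(x)-z(x')\|_1\le D$, and an integer $H$ bounding every coordinate of the group's sum in absolute value.

1. Set $\sigma=D/\epsilon$ and $q=4H+1$.
2. Each user adds to each coordinate of $z(x_i)$ the difference of two independent $\mathrm{NB}(2/h,\sigma)$ variables.
3. The group runs SecAgg modulo $q$, using $\lceil r\log_2q\rceil$ bits per user.
4. The server returns the representative of the sum in $[-2H,2H]^r$.

**Lemma 3.3.** *If at most half of the group colludes, Algorithm 1 is $(\epsilon,0)$-DP for every other member. In any coordinate, let $u$ be the true sum, $N$ the total noise and $y$ the output. The law of $N$ is symmetric, depends only on $\sigma$, and has finite moments. Moreover,*
$$\mathbb E N^2\le4\sigma^2,\qquad |y-u|\le3|N|,\qquad |y-u-N|\le4N^2/H .$$

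The proof is in Appendix A.

## 4. Linearization of Private Protocols

### 4.1. Main Theorem

The operator $T$ below plays the role of a projection, and part (a) bounds its effective dimension.

**Theorem 4.1.** *For every $(\epsilon,\delta,t)$-private $b$-bit protocol and every $\mu$, there is a self-adjoint operator $T$ on $\mathcal H$, with $0\preceq T\preceq \mathrm{Id}$, that has the following properties.*

*(a) For all orthonormal $e_1,\dots,e_r\in\mathcal H$,*
$$\sum_{l=1}^r\langle e_l,Te_l\rangle\le18e^\epsilon b+4\delta r .$$

*(b) For every $a\in\mathcal H$ and every estimator $\hat A$,*
$$\mathbb E(\hat A-S_a)^2\ge\frac{t+1}{2}\big(\|a\|^2-\langle a,Ta\rangle\big).$$

*(c) If $\|a\|=1$ and $\hat A$ is unbiased for $S_a$ on every dataset, then*
$$\mathbb E(\hat A-S_a)^2\ge\frac{t+1}{2}\Big(\frac1{\langle a,Ta\rangle}-1\Big).$$

*(d) For every $a\in\mathcal H$,*
$$\operatorname{Var}\big(\mathbb E[S_a\mid Y]\big)\le\frac{2n^2}{t+1}\langle a,Ta\rangle .$$

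*In particular, if $\delta\le1/16$, there is a subspace $\mathcal V\subseteq\mathcal H$ of dimension at most $72e^\epsilon b$ such that*
$$\mathbb E(\hat A-S_a)^2\ge\frac{t+1}{4}\operatorname{dist}(a,\mathcal V)^2\qquad\text{for all }a\text{ and all }\hat A. \tag{1}$$

A server that received the exact sums of a basis of $\mathcal V$ would achieve error $n\operatorname{dist}(a,\mathcal V)^2$ by linear decoding. For $t=t^*$, inequality (1) says that the protocol improves on this by at most a factor 12, for all statistics simultaneously.

### 4.2. Reduction to One User

The decoder's error may depend on all inputs in a complicated way. We isolate one user's contribution by averaging over alternative messages of some other users.

Fix $0\le\ell\le n-1$. Draw a uniform set $K$ of $\ell$ users and a uniform user $I\notin K$. Draw an independent copy $X'_1,\dots,X'_n$ of the data, and put $W'_j=F_j(X'_j)$. Define
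$$Z_0=\big(K,I,C,(W_j)_{j\ne I},(X_j)_{j<I}\big),\qquad Z=\big(Z_0,(W'_j)_{j\in K}\big).$$
Abbreviate $X=X_I$, $F=F_I$ and $W=F(X)$. Then $X\sim\mu$ is independent of $(Z,F)$. For a square-integrable $\psi(Z,W)$, write
$$\bar\psi=\psi(Z,W)-\mathbb E[\psi(Z,W)\mid Z,F].$$

**Lemma 4.2.** *For every square-integrable estimator $\hat A$ there is a $\psi$ such that, for all $a\in\mathcal H$,*
$$\mathbb E[\bar\psi\,a(X)]=\frac1n\mathbb E[\hat AS_a],\qquad \mathbb E(\bar\psi-a(X))^2\le\frac{2}{\ell+1}\mathbb E(\hat A-S_a)^2. \tag{2}$$

The proof is in Appendix B.

The variables $\bar\psi$ form a linear space. Define $T$ by letting $\langle a,Ta\rangle$ be the squared norm of the orthogonal projection of $a(X)$ onto the closure of this space. Then $0\preceq T\preceq\mathrm{Id}$, and
$$\langle a,Ta\rangle=\sup_{\psi}\frac{(\mathbb E[\bar\psi\,a(X)])^2}{\mathbb E\bar\psi^2},\qquad \mathbb E(\bar\psi-a(X))^2\ge\|a\|^2-\langle a,Ta\rangle, \tag{3}$$
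with the convention $0/0=0$.

### 4.3. Privacy and Communication Analysis

Let $\rho(x\mid z,w)=\Pr[X=x\mid Z=z,W=w]/\mu(x)$. For $L\ge1$, let $\mathcal B_L$ be the event $\rho(X\mid Z,W)>L$. On this event, the observation raises the probability of the true input by more than a factor $L$.

**Lemma 4.3.** *Let $X\sim\mu$ be independent of $(Z,F)$, where $F:\mathcal X\to\{0,1\}^b$, and let $W=F(X)$. For every $L\ge1$ there is a positive semidefinite operator $\Pi$ on $\mathcal H$ with $\operatorname{tr}\Pi\le3(L+1)b$ such that*
$$\langle a,Ta\rangle\le2\langle a,\Pi a\rangle+2\,\mathbb E[a(X)^2\mathbf 1_{\mathcal B_L}]\qquad\text{for all }a\in\mathcal H. \tag{4}$$

This is the central step, proved in Appendix C. Given a message, we resample an encoder consistent with it, apply that encoder to a fresh input, and repeat. The result is a streaming algorithm with $b$ bits of memory. The form $\langle a,Ta\rangle$ is controlled by how much this memory retains about past values of $a$. When likelihood ratios are bounded by $L$, the total retained over all orthogonal statistics is $O(Lb)$. Without such a bound it can be exponential in $b$.

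*Proof of Theorem 4.1.* Take $\ell=t$. Once $K$, $I$, the other users' data and the copies $X'_j$ are fixed, $(Z,W)$ is a function of $\mathsf V_K$. Average Definition 3.2 over these variables and over a replacement input drawn from $\mu$. This gives
$$\Pr[(Z,W)\in A\mid X=x]\le e^\epsilon\Pr[(Z,W)\in A]+\delta .$$
Choose $L=2e^\epsilon$ and $A=\{(z,w):\rho(x\mid z,w)>L\}$. By Bayes' rule, the first term on the right is at most half of the left side. Hence
$$\Pr[\mathcal B_L\mid X=x]\le2\delta\qquad\text{for every }x. \tag{5}$$
Lemma 4.3 now gives $T\preceq2\Pi+4\delta\,\mathrm{Id}$ with $\operatorname{tr}\Pi\le9e^\epsilon b$. This proves (a).

For (b) and (c) we may assume that $\hat A$ is square-integrable. Part (b) follows from (2) and (3). In (c), unbiasedness gives $\mathbb E[\bar\psi a(X)]=1$, so (3) gives $\mathbb E\bar\psi^2\ge1/\langle a,Ta\rangle$. Since $\mathbb E(\bar\psi-a(X))^2=\mathbb E\bar\psi^2-1$, the claim follows from (2).

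For (d), take $\hat A=\mathbb E[S_a\mid Y]$ and let $v=\mathbb E\hat A^2=\mathbb E[\hat AS_a]$. The inequality in (2), applied to the zero statistic, gives $\mathbb E\bar\psi^2\le2v/(t+1)$. By (2) and (3),
$$(v/n)^2\le\frac{2v}{t+1}\langle a,Ta\rangle ,$$
which is (d).

Finally, let $\mathcal V$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$. By (a), its dimension $r$ satisfies $r/2\le18e^\epsilon b+r/4$. Also $\|a\|^2-\langle a,Ta\rangle\ge\frac12\operatorname{dist}(a,\mathcal V)^2$, so (b) gives (1). ∎

## 5. Utility Analysis

Throughout this section, $p(b)=\lfloor72e^\epsilon b\rfloor$. The proofs are in Appendices D–G.

### 5.1. Error Bound on Gradients

**Theorem 5.1.** *Fix any $\mu$ and $g$.*

*(a) If $\delta\le1/16$, every estimator based on an $(\epsilon,\delta,t)$-private $b$-bit protocol satisfies*
$$\mathbb E\|\hat G-G\|_2^2\ge\frac{t+1}{4}\,\tau_{p(b)} .$$

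*(b) For $\epsilon>0$, $t\le n/2$ and $1\le p\le d$, projection onto the top $p$ principal components followed by Algorithm 1 is $(\epsilon,0,t)$-private. It uses $\lceil p\log_2(4n^2+1)\rceil$ bits and satisfies*
$$\mathbb E\|\hat G-G\|_2^2\le \underbrace{n\tau_p}_{\text{projection error}}+\underbrace{2p\Delta^2+288p^2\Delta^2/\epsilon^2}_{\text{rounding and privatization error}} .$$

Take $t=t^*$ and $p=\min\{p(b),d\}$. The linear scheme then has at most 12 times the error of any private $b$-bit protocol, plus a term independent of $n$. For fixed $\epsilon$, its upload is $O(b\log n)$. Up to these losses, the covariance spectrum determines what can be achieved. Sparsity, low rank and manifold structure help only through their effect on that spectrum.

Stochastic gradient methods usually call for unbiased estimates, and these cost more.

**Theorem 5.2.** *If an estimator based on an $(\epsilon,\delta,t)$-private $b$-bit protocol is unbiased on every dataset, then*
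$$\mathbb E\|\hat G-G\|_2^2\ge\frac{t+1}{2}\left(\frac{\big(\sum_l\sqrt{\lambda_l}\big)^2}{18e^\epsilon b+4\delta d}-\sum_l\lambda_l\right).$$

As an example, let each gradient be the outer product of a residual vector and an independent uniform user factor in $\{\pm1\}^k$. Let the residual vector have independent uniform signs on $s$ uniformly chosen items. Such a gradient is described by $O(s\log m+k)$ bits, but its covariance is $(s/m)\mathrm{Id}_{mk}$. For $t=t^*$ and $\delta\le b/(mk)$, Theorem 5.2 gives
$$\mathbb E\|\hat G-G\|_F^2\ge\frac16\left(\frac{mk}{22e^\epsilon b}-1\right)\mathbb E\|G\|_F^2 .$$
Lemma 5.1 of the DPMF-RP paper bounds its projection error by $(2mk/r)\|G\|_F^2$ when $r$ numbers are sent. When $b$ is at most a small constant times $mk$, that term is therefore optimal among unbiased protocols, up to constants and the number of bits per number.

### 5.2. Error Bound without Collusion

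Collusion enters the proof of Theorem 4.1 only to supply the extra messages $W'_j$. These contain $\ell b$ bits, so they reveal little about a typical user when $\ell$ is small compared with $n/b$. We can therefore use them in the analysis even if the protocol tolerates no collusion.

**Theorem 5.3.** *If $\delta\le1/16$ and $\Delta>0$, every estimator based on an $(\epsilon,\delta,0)$-private $b$-bit protocol satisfies*
$$\mathbb E\|\hat G-G\|_2^2\ge\frac{n\,\tau_{p(b)}^2}{132\,b\,\Delta^2}.$$

Fix $\mu$ and $g$, and let $r$ be the rank of the covariance. With $O(r\log n)$ bits, Theorem 5.1(b) keeps the error bounded as $n$ grows. With fewer than $r/(72e^\epsilon)$ bits, the error is $\Omega(n)$ for every setup.

### 5.3. Communication–Accuracy Trade-off for Item Counts

Suppose that each user holds one of $m$ items, and let $f_j$ be the number of users holding item $j$. We now make no distributional assumption. Define the risk
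$$\mathcal R=\max_{x_1,\dots,x_n}\ \max_j\ \mathbb E(\hat f_j-f_j)^2 .$$

**Theorem 5.4.** *Fix $\epsilon>0$. Implied constants depend only on $\epsilon$.*

*(a) If $\delta\le1/16$ and $m\ge146e^\epsilon b$, every $(\epsilon,\delta,t)$-private $b$-bit protocol has*
$$\mathcal R=\Omega\Big(\frac{t+1}{b}+\frac{n}{b^2}\Big).$$

*(b) For every $m$ and every integer $1\le c\le n$, there is an $(\epsilon,e^{-(c-1)/18},t^*)$-private protocol, built from sparse random projections and SecAgg, that uses $\lceil3c\log_2(4n+1)\rceil$ bits and has $\mathcal R=O(n/c)$.*

*Hence, for $t=t^*$, $0<\delta\le1/16$ and a sufficiently large constant $C_\epsilon$, the optimal risk is between $\Omega(n/b)$ and $O(n\log n/b)$ whenever*
$$C_\epsilon\log(1/\delta)\log n\le b\le\min\{n,m/C_\epsilon\}.$$

The protocol in (b) splits the users into small random groups and sketches each group independently, in the manner of Huang et al. (2022) and Wu et al. (2023).

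In a large catalogue, constant risk at threshold $t^*$ thus requires $\Omega(n)$ bits per user, although an input has only $\log_2m$ bits. Even at $t=0$, polylogarithmic uploads leave risk $n/\mathrm{polylog}(n)$, nearly that of local DP.

### 5.4. Single-Pass Training

The method extends to adaptive training in which each user participates once. Split the users into fixed batches. Each batch runs a $b$-bit protocol whose setup is drawn afresh, from a law that may depend on everything the server has observed so far. We require the full view to be $(\epsilon,\delta)$-DP against every coalition consisting of fewer than a third of one batch.

Consider the rank-one model in which all user factors equal one and the item factors are $\theta\in[-\frac12,\frac12]^m$. Each user rates a uniform set of $s$ items. The ratings are independent, lie in $\{\pm1\}$, and have mean $\theta_j$ for item $j$.

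**Theorem 5.5.** *Every such single-pass procedure, biased or not, satisfies*
$$\sup_\theta\ \frac1m\mathbb E\|\hat\theta-\theta\|_2^2\ge\left(4\pi^2+\frac{8ns\,(18e^\epsilon b+4\delta m)}{m^2}\right)^{-1}.$$
*If $\delta\le b/m$, error at most $\alpha^2\le1/(8\pi^2)$ therefore requires*
$$n\ge\frac{m^2}{352\,e^\epsilon\,s\,b\,\alpha^2}.$$

Without privacy, $O(m/(s\alpha^2))$ users sending $O(s\log m)$ bits each suffice. With privacy, an upload that does not grow with the catalogue makes the required number of users quadratic in $m$.

## 6. Conclusion and Future Work

For one-round aggregation with user-level, information-theoretic DP against coalitions of fewer than a third of the users, nonlinear encoders and arbitrary setups offer little over linear projection with SecAgg. For fixed $\epsilon$ and $\delta\le1/16$, a $b$-bit message supports accurate aggregation of only $O(b)$ linear statistics, however short the description of the data.

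Three questions remain open. First, without collusion our bounds for item counts leave a gap between $n/b^2$ and $\tilde O(n/b)$. Second, when users participate repeatedly and adaptively, as in a full run of DPMF-RP, our results apply to each iteration but give no bound on the final model. Third, our results cover protocols that use SecAgg as an ideal sum, but not other uses of computational cryptography. Substantial gains from nonlinear compression must come from outside our assumptions, for example through interaction, an additional trusted party, or computational privacy.

## References

Acharya, J., Canonne, C. L., and Tyagi, H. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Manuscript submitted to ICML, n.d.

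Asi, H., Feldman, V., Keller, H., Rothblum, G. N., and Talwar, K. PREAMBLE: Private and efficient aggregation via block sparse vectors. arXiv:2503.11897, 2025.

Balle, B., Bell, J., Gascón, A., and Nissim, K. Private summation in the multi-message shuffle model. In *CCS*, 2020.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Beimel, A., Gabizon, A., Ishai, Y., Kushilevitz, E., Meldgaard, S., and Paskin-Cherniavsky, A. Non-interactive secure multiparty computation. In *CRYPTO*, 2014.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. In *CCS*, 2017.

Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. In *FOCS*, 2020.

Chan, T.-H. H., Shi, E., and Song, D. Optimal lower bound for differentially private multi-party aggregation. In *ESA*, 2012.

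Chen, W.-N., Choquette-Choo, C. A., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. In *ICML*, 2022.

Chen, W.-N., Özgür, A., Cormode, G., and Bharadwaj, A. The communication cost of security and privacy in federated frequency estimation. In *AISTATS*, 2023.

Feige, U., Kilian, J., and Naor, M. A minimal model for secure computation. In *STOC*, 1994.

Gascón, A., Kairouz, P., Sun, Z., and Suresh, A. T. Federated heavy hitter recovery under linear sketching. arXiv:2307.13347, 2023.

Ghazi, B., Golowich, N., Kumar, R., Pagh, R., and Velingker, A. On the power of multiple anonymous messages. In *EUROCRYPT*, 2021.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Goryczka, S. and Xiong, L. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE Transactions on Dependable and Secure Computing*, 2015.

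Halevi, S., Lindell, Y., and Pinkas, B. Secure computation on the web: Computing without simultaneous interaction. In *CRYPTO*, 2011.

Hosseini, K., Lovett, S., and Yaroslavtsev, G. Optimality of linear sketching under modular updates. In *CCC*, 2019.

Huang, Z., Qiu, Y., Yi, K., and Cormode, G. Frequency estimation under multiparty differential privacy: One-shot and streaming. *PVLDB*, 2022.

Kairouz, P., McMahan, H. B., et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

Kipnis, C. and Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 1986.

Larsen, K. G., Pagh, R., and Tětek, J. CountSketches, feature hashing and the median of three. arXiv:2102.02193, 2021.

Li, Y., Nguyen, H. L., and Woodruff, D. P. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

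Pathegama, M., Avasarala, S., Cadambe, V. R., and Ziani, J. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.

Vithana, S., Cadambe, V. R., Calmon, F. P., and Jeong, H. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.

Wu, J., Zhu, W., Kairouz, P., and Braverman, V. Private federated frequency estimation: Adapting to the hardness of the instance. arXiv:2306.09396, 2023.

## A. Proof of Lemma 3.3

Given the colluders' masks, the honest uploads are uniform subject to their sum. The view is therefore a randomized function of the honest users' noisy sum.

The parameters $\nu$ add under convolution. The difference of two independent $\mathrm{NB}(1,\sigma)$ variables has the discrete Laplace law, with mass proportional to $e^{-|j|/\sigma}$. The honest users' parameters total at least one, so their noise is discrete Laplace plus an independent term. This gives privacy parameter $D/\sigma=\epsilon$.

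The total noise $N$ is a sum of two independent discrete Laplace variables. Each has variance $1/(2\sinh^2(1/(2\sigma)))\le2\sigma^2$.

If $|N|\le H$, then $y=u+N$. Otherwise $|y-u|\le3H\le3|N|$, and $|y-u-N|\le4|N|\le4N^2/H$. ∎

## B. Proof of Lemma 4.2

Let $B=K\cup\{I\}$. For $\omega\in\{0,1\}^B$, obtain the dataset $X^\omega$ by replacing $X_j$ with $X'_j$ whenever $\omega_j=1$. Keeping the setup fixed, let $\hat A^\omega$ be the estimate on this dataset, and put
$$e(\omega)=\hat A^\omega-\sum_ja(X_j^\omega).$$
Each $e(\omega)$ has the law of $\hat A-S_a$.

Define $\psi(Z,w)$ as the average output of the decoder when user $I$ sends $w$, each $j\in K$ sends $W_j$ or $W'_j$, and every other user sends $W_j$. The average is over all $2^\ell$ choices. This function does not depend on $a$.

For each $\omega$ with $\omega_I=0$, the pair $(\hat A^\omega,X_I)$ has the law of $(\hat A,X_I)$. The index $I$ is uniform, and $\mathbb E[a(X)\mid Z,F]=0$. Hence
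$$\mathbb E[\bar\psi\,a(X)]=\mathbb E[\hat A\,a(X_I)]=\frac1n\mathbb E[\hat AS_a].$$

For $i\in B$, let $\hat e_i=2^{-|B|}\sum_\omega(-1)^{\omega_i}e(\omega)$. Bessel's inequality gives
$$\sum_{i\in B}\hat e_i^2\le2^{-|B|}\sum_\omega e(\omega)^2 .$$
Given $B$, the index $I$ is uniform in $B$ and independent of the function $e$. Thus $\mathbb E\hat e_I^2\le\mathbb E(\hat A-S_a)^2/(\ell+1)$.

In $\hat e_I$, the terms $a(X_j^\omega)$ with $j\ne I$ cancel, leaving
$$2\hat e_I=\big[\psi(Z,F(X_I))-a(X_I)\big]-\big[\psi(Z,F(X'_I))-a(X'_I)\big].$$
Given $(Z,F)$, the two brackets are i.i.d., and the centered version of the first is $\bar\psi-a(X)$. Therefore $4\,\mathbb E\hat e_I^2=2\,\mathbb E(\bar\psi-a(X))^2$, which proves (2). ∎

## C. Proof of Lemma 4.3

We first condition on $Z=z$ and drop $z$ from the notation. Let $\mathcal W$ be the support of $W$, so $|\mathcal W|\le2^b$. Write $\mathcal B=\mathcal B_L$, which is determined by $(F,X)$.

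**Step 1: truncation.** For $a\in\mathcal H$, define
$$\xi_a(F,X)=a(X)\mathbf 1_{\mathcal B^c}-\mathbb E[a(X)\mathbf 1_{\mathcal B^c}\mid F].$$
This is linear in $a$. Since $\mathbb E[\bar\psi\mid F]=0$ and $\mathbb E[\xi_a\mid F]=0$,
$$\mathbb E[\bar\psi\,a(X)]=\mathbb E[\psi(W)\xi_a]+\mathbb E[\bar\psi\,a(X)\mathbf 1_{\mathcal B}]. \tag{6}$$

A direct computation gives $\mathbb E[\xi_a\mid W=w]=\sum_x\mu(x)a(x)\phi_w(x)$, where
$$\phi_w(x)=\rho(x\mid w)\,\mathbf 1\{\rho(x\mid w)\le L\}-\Pr\big[\rho(x\mid F(x))\le L\ \big|\ W=w\big].$$
The values of $\phi_w$ lie in $[-1,L]$. Put $v_0(w)=\phi_w-\mathbb E_\mu\phi_w\in\mathcal H$. Then
$$\mathbb E[\xi_a\mid W=w]=\langle a,v_0(w)\rangle, \tag{7}$$
and the oscillation of $v_0(w)$, its maximum minus its minimum, is at most $L+1$.

Let $v\in\mathcal H$ be any function with oscillation at most $L+1$. Its values and the number $0$ lie in an interval of that length, so $|\xi_v|\le L+1$. Also $\mathbb E[\xi_v^2\mid F]\le\|v\|^2$. Set $\gamma=1/(L+1)\le1/2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ yields
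$$\mathbb E\big[\exp(\gamma\xi_v-\gamma^2\|v\|^2)\ \big|\ F\big]\le1. \tag{8}$$

**Step 2: the resampling chain.** Draw $W^0$ from the law of $W$. For $j\ge1$, perform three operations with fresh randomness:

1. Draw $F^j$ from the law of $F$ given $W=W^{j-1}$.
2. Draw $X^j\sim\mu$ independently of everything so far.
3. Set $W^j=F^j(X^j)$.

By induction, each triple $(F^j,X^j,W^j)$ has the law of $(F,X,W)$. The messages form a stationary Markov chain with transition operator
$$(P\psi)(w)=\mathbb E\big[\,\mathbb E[\psi(W)\mid F]\ \big|\ W=w\big].$$
This is a conditional expectation composed with its adjoint. Hence $P$ is self-adjoint on $L^2(W)$, its spectrum lies in $[0,1]$, and
$$\mathbb E[\psi(W)\,((\mathrm{Id}-P)\psi)(W)]=\mathbb E\bar\psi^2. \tag{9}$$

Apply $P$ coordinatewise to $\mathcal H$-valued functions, and put $v_j=P^jv_0$. Each $v_j(w)$ is a convex combination of the functions $v_0(w')$. Its oscillation is therefore at most $L+1$.

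**Step 3: the memory bound.** Fix a horizon $J$. For each fixed $w\in\mathcal W$, let
$$Q(w)=\sum_{j=0}^{J-1}\Big(\gamma\,\xi_{v_j(w)}(F^{J-j},X^{J-j})-\gamma^2\|v_j(w)\|^2\Big).$$
Each input is independent of its encoder and of the past. Applying (8) successively, starting from the last time step, gives $\mathbb Ee^{Q(w)}\le1$. By Jensen's inequality,
$$\mathbb E\,Q(W^J)\le\ln\sum_{w\in\mathcal W}\mathbb Ee^{Q(w)}\le b\ln2. \tag{10}$$

We now compute the left side. Given $W^{J-j}$, the pair $(F^{J-j},X^{J-j})$ is independent of $W^J$. Using (7), stationarity and the self-adjointness of $P$,
$$\begin{aligned}
\mathbb E\,\xi_{v_j(W^J)}(F^{J-j},X^{J-j})
&=\mathbb E\langle v_j(W^J),v_0(W^{J-j})\rangle\\
&=\mathbb E\langle (P^jv_j)(W),v_0(W)\rangle
=\mathbb E\|v_j(W)\|^2 .
\end{aligned}$$
Thus (10) reads $(\gamma-\gamma^2)\sum_{j<J}\mathbb E\|v_j(W)\|^2\le b\ln2$. Since $\gamma-\gamma^2\ge\gamma/2$ and $J$ is arbitrary,
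$$\sum_{j\ge0}\mathbb E\|v_j(W)\|^2\le2(L+1)b\ln2 .$$
Define $\Pi_z$ by
$$\langle a,\Pi_za\rangle=2\sum_{j\ge0}\mathbb E\langle a,v_j(W)\rangle^2 .$$
It is positive semidefinite, and its trace is at most $4\ln2\,(L+1)b\le3(L+1)b$.

**Step 4: duality.** Let $h(w)=\langle a,v_0(w)\rangle$, so that $(P^jh)(w)=\langle a,v_j(w)\rangle$. Expand $h$ and $\psi$ in an orthonormal eigenbasis of $P$, with coefficients $h_l,\psi_l$ and eigenvalues $\beta_l$. Then
$$\langle a,\Pi_za\rangle=2\sum_lh_l^2\sum_{j\ge0}\beta_l^{2j}.$$
This is finite, so $h_l=0$ whenever $\beta_l=1$. For $\beta_l<1$ we have $2/(1-\beta_l^2)\ge1/(1-\beta_l)$. By (7), the Cauchy–Schwarz inequality and (9),
$$\big(\mathbb E[\psi(W)\xi_a]\big)^2=\Big(\sum_l\psi_lh_l\Big)^2\le\sum_l(1-\beta_l)\psi_l^2\sum_{l:\beta_l<1}\frac{h_l^2}{1-\beta_l}\le\mathbb E\bar\psi^2\,\langle a,\Pi_za\rangle .$$
Apply Cauchy–Schwarz also to the last term of (6). Together these give
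$$\big(\mathbb E[\bar\psi\,a(X)]\big)^2\le2\,\mathbb E\bar\psi^2\,\big(\langle a,\Pi_za\rangle+\mathbb E[a(X)^2\mathbf 1_{\mathcal B}]\big). \tag{11}$$

Finally, remove the conditioning and set $\Pi=\mathbb E\,\Pi_Z$. The trace bound is preserved. Take square roots in (11), average over $Z$, and apply Cauchy–Schwarz once more. This shows that (11) holds unconditionally, with $\Pi$ in place of $\Pi_z$. By (3), this is (4). ∎

## D. Proofs of Theorems 5.1 and 5.2

Let $u_l$ be orthonormal eigenvectors of the covariance of $g$. For $\lambda_l>0$, put $a_l=u_l^\top(g-\bar g)$ and $e_l=a_l/\sqrt{\lambda_l}$. The $e_l$ are orthonormal in $\mathcal H$. With $\hat A_l=u_l^\top(\hat G-n\bar g)$,
$$\mathbb E\|\hat G-G\|_2^2\ge\sum_l\mathbb E(\hat A_l-S_{a_l})^2. \tag{12}$$
We also use an elementary fact. If $p$ is an integer, $0\le w_l\le1$ and $\sum_lw_l\le p$, then
$$\sum_l\lambda_l(1-w_l)\ge\tau_p. \tag{13}$$

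*Theorem 5.1(a).* Let $w_l$ be the squared norm of the projection of $e_l$ onto $\mathcal V$. Then $\sum_lw_l\le\dim\mathcal V\le p(b)$, and $\operatorname{dist}(a_l,\mathcal V)^2=\lambda_l(1-w_l)$. Combine (1), (12) and (13).

*Theorem 5.1(b).* We may assume $\Delta>0$. For $l\le p$, let $z_l(x)$ be $n\,u_l^\top(g(x)-\bar g)/\Delta$, rounded toward zero. Then $\|z(x)\|_\infty\le n$ and $\|z(x)\|_1\le n\sqrt p$. Run Algorithm 1 on all users with $D=2n\sqrt p$ and $H=n^2$, and output
$$\hat G=n\bar g+\frac\Delta n\sum_{l\le p}y_lu_l .$$
Privacy follows from Lemma 3.3. The discarded directions contribute mean squared error exactly $n\tau_p$. In each retained direction, the error is at most $\Delta+3\Delta|N|/n$. Its mean square is at most $2\Delta^2+288p\Delta^2/\epsilon^2$. Summing over the $p$ directions proves the bound.

*Theorem 5.2.* By (12) and Theorem 4.1(c), the error is at least
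$$\frac{t+1}2\sum_l\lambda_l\Big(\frac1{\langle e_l,Te_l\rangle}-1\Big).$$
Cauchy–Schwarz gives
$$\sum_l\frac{\lambda_l}{\langle e_l,Te_l\rangle}\ge\frac{(\sum_l\sqrt{\lambda_l})^2}{\sum_l\langle e_l,Te_l\rangle},$$
and Theorem 4.1(a) bounds the denominator. ∎

## E. Proof of Theorem 5.3

Write $\tau=\tau_{p(b)}$, and note that $\tau\le\Delta^2$. Use the construction of Section 4.2 with
$$\ell=\Big\lfloor\frac{n\tau}{33\,b\,\Delta^2}\Big\rfloor\le\frac n{33}.$$
Lemmas 4.2 and 4.3 assume no privacy, so both apply.

Factor the likelihood ratio at the true input as $\rho(X\mid Z,W)=\rho_1\rho_2$, where
$$\rho_1=\frac{\Pr[X\mid Z_0,W]}{\mu(X)},\qquad\rho_2=\frac{\Pr[X\mid Z,W]}{\Pr[X\mid Z_0,W]} .$$
The pair $(Z_0,W)$ is determined by $Y$, the indices $K,I$ and the other users' data. The argument for (5) therefore applies with the empty coalition. It gives $\Pr[\rho_1>2e^\epsilon\mid X=x]\le2\delta$ for every $x$.

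For each fixed $K$, the chain rule for mutual information, in nats, gives
$$\sum_{i=1}^n\mathrm I\big(X_i;(W'_j)_{j\in K}\ \big|\ Y,X_1,\dots,X_{i-1}\big)\le\ell b\ln2 .$$
Since $I$ is uniform outside $K$, it follows that $\mathbb E\ln\rho_2\le\ell b\ln2/(n-\ell)$.

We also have $\mathbb E[1/\rho_2]\le1$. The function $\ln u-1+1/u$ is nonnegative, and it exceeds $\ln2-\frac12$ for $u>2$. Hence
$$\Pr[\rho_2>2]\le\frac{\mathbb E\ln\rho_2}{\ln2-\frac12}\le\frac{4\ell b}{n-\ell}\le\frac{\tau}{8\Delta^2}. \tag{14}$$

Apply Lemma 4.3 with $L=4e^\epsilon$, so that $\operatorname{tr}\Pi\le15e^\epsilon b$. The event $\mathcal B_L$ implies $\rho_1>2e^\epsilon$ or $\rho_2>2$. Since $4\delta\le1/4$,
$$\langle a,Ta\rangle\le2\langle a,\Pi a\rangle+\tfrac14\|a\|^2+2\,\mathbb E\big[a(X)^2\mathbf 1\{\rho_2>2\}\big].$$

Take $a_l$ and $e_l$ as in Appendix D, and put $w_l=\min\{1,\frac83\langle e_l,\Pi e_l\rangle\}$. Then $\sum_lw_l\le40e^\epsilon b\le p(b)$. Moreover,
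$$\|a_l\|^2-\langle a_l,Ta_l\rangle\ge\tfrac34\lambda_l(1-w_l)-2\,\mathbb E\big[a_l(X)^2\mathbf 1\{\rho_2>2\}\big].$$
For $w_l<1$ this follows from the preceding display. For $w_l=1$ it holds because $T\preceq\mathrm{Id}$.

Sum over $l$, using $\sum_la_l(x)^2\le\Delta^2$, (13) and (14). The sum is at least $\frac34\tau-\frac14\tau=\tau/2$. By (2), (3) and (12),
$$\mathbb E\|\hat G-G\|_2^2\ge\frac{\ell+1}{2}\cdot\frac\tau2\ge\frac{n\tau^2}{132\,b\,\Delta^2}.\qquad∎$$

## F. Proof of Theorem 5.4

*Part (a).* Let $m'=2p(b)+2$, so that $m'\le146e^\epsilon b\le m$. Let $\mu$ be uniform on $m'$ items, and let $g$ be their one-hot encoding. The covariance has $m'-1$ eigenvalues equal to $1/m'$. Hence $\tau_{p(b)}=1/2$, and $\Delta\le1$.

Theorems 5.1(a) and 5.3 bound the total squared error on these items below by $(t+1)/8$ and by $n/(528b)$. The same total is at most $m'\mathcal R$, which proves (a).

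*Part (b).* Publicly partition the users uniformly at random into $\lfloor n/c\rfloor$ groups with prescribed sizes in $[c,2c)$. Each group uses three independent public CountSketch rows. A row assigns every item an independent uniform bucket in $\{1,\dots,c\}$ and an independent uniform sign. A user's encoding $z(x)\in\mathbb Z^{3c}$ places her item's sign in its bucket in each row.

Each group runs Algorithm 1 with $D=6$ and $H=n$. For item $j$, the server multiplies each of the three relevant buckets by the sign of $j$, takes the median, and sums the medians over groups.

For privacy, consider a non-colluding user in a group of size $h$. The other $h-1$ members are sampled without replacement from $n-1$ users, of whom at most $t^*\le(n-1)/3$ collude. By Hoeffding's inequality, more than half of the group colludes with probability at most $e^{-(h-1)/18}\le e^{-(c-1)/18}$. This event is independent of the data. Outside it, Lemma 3.3 applies.

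For accuracy, condition on the partition and first ignore reduction modulo $q$. Within a group, the three row errors $\eta_1,\eta_2,\eta_3$ for item $j$ are i.i.d. and symmetric, with
$$\mathbb E|\eta_1|\le h/c+\mathbb E|N|\le2+12/\epsilon .$$
For three i.i.d. centered variables, the mean square of the median is at most $3(\mathbb E|\eta_1|)^2$ (Larsen et al., 2021, Corollary 1). The medians of the errors are symmetric and independent across groups. Their sum thus has mean square at most $3(n/c)(2+12/\epsilon)^2$.

By Lemma 3.3, modular reduction changes each bucket by at most $4N^2/n$. The final estimate for item $j$ uses at most $3n$ buckets, and the median is 1-Lipschitz in each argument. The total change therefore has $L^2$ norm at most $12(\mathbb EN^4)^{1/2}=O(1)$. This proves (b).

For the final assertion, take $c=\lfloor b/(3\log_2(4n+1))\rfloor$. ∎

## G. Proof of Theorem 5.5

Fix $\theta$, and let $\mu$ be the law of one user's ratings. If $r_j$ denotes the rating of item $j$, the score for $\theta_j$ is
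$$a_j=\mathbf 1\{j\text{ is rated}\}\,\frac{r_j-\theta_j}{1-\theta_j^2}.$$
These $m$ statistics are orthogonal in $\mathcal H$, and $\|a_j\|^2\le4s/(3m)$.

Let $Y_\nu$ be the server's history after batch $\nu$, and let $Y$ be the final history. Let $n_\nu$ be the size of batch $\nu$, and let $S_{j,\nu}$ be the sum of $a_j$ over that batch. The law of $Y$ is a finite mixture over datasets, with weights that are positive polynomials in $\theta$. Its score for $\theta_j$ is therefore
$$\mathbb E[S_{a_j}\mid Y]=\sum_\nu\mathbb E[S_{j,\nu}\mid Y_\nu].$$
The equality holds because, given $Y_\nu$, later observations are independent of the data of batch $\nu$. Those data are also independent of $Y_{\nu-1}$, so the summands are martingale differences. The Fisher information for $\theta_j$ is thus
$$\mathcal I_j(\theta)=\sum_\nu\operatorname{Var}\big(\mathbb E[S_{j,\nu}\mid Y_\nu]\big).$$

Include $Y_{\nu-1}$ in the public string of batch $\nu$. That batch then runs a one-round protocol whose setup is independent of its data. Averaging the privacy guarantee over the earlier users' data shows that this protocol is $(\epsilon,\delta,\lceil n_\nu/3\rceil-1)$-private. Parts (d) and (a) of Theorem 4.1 give
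$$\sum_j\mathcal I_j(\theta)\le\sum_\nu6n_\nu\cdot\frac{4s}{3m}\,(18e^\epsilon b+4\delta m)=\frac{8ns}{m}(18e^\epsilon b+4\delta m).$$

Now draw the $\theta_j$ independently with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. The van Trees inequality (Gill & Levit, 1995) states that
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{4\pi^2+\mathbb E\,\mathcal I_j(\theta)} .$$
Averaging over $j$ and using the convexity of $1/u$ proves the first claim.

If $\delta\le b/m$, then $18e^\epsilon b+4\delta m\le22e^\epsilon b$. Error at most $\alpha^2\le1/(8\pi^2)$ then forces $176\,e^\epsilon nsb/m^2\ge1/(2\alpha^2)$, which is the second claim. ∎
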